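# A Memory Trichotomy for Near-Optimal Learning in Markov Decision Processes with Long-Run Average Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Křetínský, Michel, Michel and Pérez showed that finite memory suffices to learn an almost surely $\varepsilon$-optimal mean payoff when probabilities and rewards are unknown. We determine how much memory their model requires. Strategies have random actions and deterministic memory updates, and nonzero probabilities have a known lower bound $\mathbf p_{\min}<1/|Q|$. Firstly, for every fixed strongly connected topology, the least number of memory elements is $1$, $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ or $\Theta(1/\varepsilon)$, and a simple graph condition decides which. Secondly, the trichotomy extends to partially known topologies. It holds for their safe optimality measure, and for their end-component measure when that is required from every initial state.

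## 1 INTRODUCTION

**Markov decision processes** (MDPs, see Puterman, 2005) describe a controller acting in a random environment. If probabilities and rewards are unknown, the controller must learn them on the same run whose long-run average reward, or mean payoff, it tries to maximize.

**Finite memory** is enough for this task. Given a lower bound $\mathbf p_{\min}$ on nonzero probabilities, Křetínský et al. (2020) construct "forgetful" strategies that are almost surely $\varepsilon$-optimal. They extend them to *modal* MDPs, whose transitions are only partly known, and show by an example that $\varepsilon=0$ is unattainable. They do not determine the memory that a given $\varepsilon$ costs.

**The topology** of the MDP determines this cost. Call it *rigid* if the controller cannot influence when or where the next random transition happens. Deterministic systems, for example, are rigid. For strongly connected topologies with state set $Q$ and $\mathbf p_{\min}<1/|Q|$, we obtain the following classification. The constants depend on the topology and on $\mathbf p_{\min}$.

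| Type | Topology | Least number of memory elements | Best $\varepsilon$ with $m$ elements |
|---|---|---|---|
| 0 | one action per state | $1$ | $0$ |
| 1 | rigid, with a choice | $\Theta\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)$ | $m^{-\Theta(m)}$ |
| 2 | not rigid | $\Theta(1/\varepsilon)$ | $\Theta(1/m)$ |

The middle rate is the unexpected one. The strategy compares rewards to $\log(1/\varepsilon)$ binary digits, although it has too few memory elements to store even the position of a digit.

**Our contributions** are the following.

- We prove this classification (Theorem 1). We lift it to both optimality measures for modal MDPs, with the end-component measure required from every initial state (Theorem 4). The type is computable in polynomial time.
- We show that the middle rate needs randomization. On deterministic topologies with a choice, deterministic strategies need $\Theta(\log(1/\varepsilon))$ elements (Theorem 2).
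- For deterministic and for resettable topologies, we also determine the dependence on the system. When $\varepsilon$ and $\mathbf p_{\min}$ are sufficiently small inverse polynomials, the memory equals the number of simple end components up to a polynomial factor (Theorem 3).

We count memory elements only. Convergence time and the size of the update table are unrestricted.

**Related work.** Besides Křetínský et al. (2020), the nearest work is Křetínský et al. (2018), whose finite-memory learner stores an empirical model with truncated rewards. Recent model-free methods, such as Lee et al. (2026), optimize the number of samples and still keep numerical tables. We know of no earlier classification of memory by topology.

Hellman and Cover (1970) solved finite-memory testing of two hypotheses, and Cover and Hellman (1970) the corresponding two-armed bandit. Berg et al. (2023) survey later work. For a single coin, the rate $1/\varepsilon$ is essentially theirs. What is new for type 2 is that this rate suffices on every topology, and the exact description of where it is necessary.

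We borrow several techniques:

- Leighton and Rivest (1986) used the Markov chain tree theorem for memory lower bounds.
- Section 3.2 adapts the exponential Bernoulli race of Dughmi et al. (2017).
- Section 3.4 compares integers by racing unlikely events, as in Freivalds (1981). Lemma 5 is an elementary relative of Hall's (1952) theorem on differences of permutations.
- The setting of Theorem 2 resembles space-bounded communication (Brody et al., 2013). Its proof uses the determinant approach to connectivity, as in Bodlaender et al. (2015).

## 2 PRELIMINARIES

We write $[k]=\{0,\dots,k-1\}$. All transition probabilities and rewards are rational.

### 2.1 MARKOV CHAINS

A finite Markov chain almost surely enters a recurrent class. Its empirical frequencies then converge to the stationary distribution of that class.

The *tree theorem* (see Leighton and Rivest, 1986) describes this distribution. In an irreducible chain, the stationary probability of $v$ is proportional to the sum, over spanning trees directed towards $v$, of the product of their transition probabilities. We need a standard consequence (cf. O'Cinneide, 1993).

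**Lemma 1.** *Let $P,P'$ be irreducible chains on the same set of at most $k$ states, with $(1-t)P\le P'\le(1+t)P$ entrywise and $0\le t<1$. Their stationary distributions satisfy $|\mu f-\mu'f|\le 2kt$ for every $[0,1]$-valued function $f$.*

*Proof.* The tree theorem gives $\mu'\ge\left(\frac{1-t}{1+t}\right)^k\mu\ge(1-2kt)\mu$. Apply this to $f$ and to $1-f$. □

### 2.2 MARKOV DECISION PROCESSES

A **topology** $\mathcal T$ consists of a set $Q$ of $n$ states, nonempty sets $A(q)$ of available actions from a finite set $A$, and transitions $T\subseteq Z\times Q$. Here $Z=\{(q,a):a\in A(q)\}$ is the set of *pairs*, and every pair has a successor.

A pair is *quiet* if it has exactly one successor, and *branching* otherwise. The topology is *deterministic* if all pairs are quiet. A *choice state* has at least two actions.

An **instance** of $\mathcal T$ is an MDP given by probabilities $P$ with support $T$ and rewards $R:T\to[0,1]$. The mean payoff $\mathbf{MP}$ of a run is the limit inferior of its average rewards. The value $\mathbf{Val}$ is the largest expected mean payoff of any strategy.

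**Definition 1.** *A* machine *consists of a finite set $M$ of memory elements, an initial element, an output function $f_o$ and an update function $f_u$. In state $q$ with memory $u$, it draws an action $a\in A(q)$ from the rational distribution $f_o(u,q)$. After receiving reward $r$, it sets its memory to $f_u(u,q,a,r)\in M$.*

These are the stochastic Mealy machines of Křetínský et al. (2020). A machine is *deterministic* if all its output distributions are Dirac. In every instance, a machine induces a Markov chain on $Q\times M$.

A **policy** $\pi$ assigns one action to each state, and some policy attains $\mathbf{Val}$ (Puterman, 2005). It is *unichain* if it has a single recurrent class. In that case its mean payoff is almost surely a constant $g_\pi$, its *gain*, and we put $\Delta_\pi=\mathbf{Val}-g_\pi$.

An **end component** (EC) is a set of states, with a nonempty set of actions for each, that is closed and strongly connected under these actions. A MEC is a maximal EC. An EC is *simple* if it has one action per state. We denote the number of simple ECs by $N$.

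In a strongly connected topology, we can *navigate* to any nonempty set of states by choosing, outside it, actions with a successor closer to it. This has three consequences:

- Every simple EC is the recurrent class of a unichain policy.
- Every pair is recurrent under some unichain policy.
- $\mathbf{Val}$ is the largest gain of a simple EC, whatever the initial state.

### 2.3 ASSUMPTIONS

Probabilities and rewards are unknown. All nonzero probabilities are at least a known rational $\mathbf p_{\min}$, where
$$0<\mathbf p_{\min}<1/n .$$
The strict upper bound prevents $\mathbf p_{\min}$ from revealing a distribution. It is used only for lower bounds.

Put $H=n\,\mathbf p_{\min}^{-n}$. If a state is reachable from everywhere under a policy, it is hit within any $n$ steps with probability at least $\mathbf p_{\min}^n$. Its expected hitting and return times are therefore at most $H$.

### 2.4 PROBLEM STATEMENT

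Let $\mathcal T$ be strongly connected and $\varepsilon\in(0,1)$. A machine is *$\varepsilon$-optimal* if, in every instance of $\mathcal T$,
$$\Pr[\mathbf{MP}\ge\mathbf{Val}-\varepsilon]=1 .$$
We study the least number $\mathrm{Mem}(\varepsilon)$ of memory elements of such a machine. Our upper bounds hold from all initial states, and our lower bounds from any fixed one.

## 3 LEARNING WITH KNOWN TOPOLOGY

Throughout this section, $\mathcal T$ is strongly connected. Let $\mathrm{Next}(q)$ be the set of all $(k,z)$ such that $z$ is a branching pair and some path of $k\ge0$ quiet pairs leads from $q$ to the state of $z$.

**Definition 2.** *$\mathcal T$ is* rigid *if $|\mathrm{Next}(q)|\le1$ for all $q$. It has* type 0 *if it has no choice state,* type 1 *if it is rigid and has a choice state, and* type 2 *if it is not rigid.*

Suppose a rigid topology has a branching pair. By strong connectedness, each $\mathrm{Next}(q)$ is then a singleton $\{(k,z)\}$. A quiet step decreases $k$ by one and preserves $z$. Hence a state with a branching action has no other action, and every strategy started in $q$ plays $z$ after exactly $k$ quiet steps.

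**Example.** A state $c$ has one action, which leads randomly to $c$ or to $q$. From $q$ there are two deterministic routes back to $c$. This topology has type 1 if the routes have equal length, and type 2 otherwise.

**Theorem 1.** *Fix a strongly connected topology and $\mathbf p_{\min}<1/n$. As $\varepsilon\to0$,*
$$\mathrm{Mem}(\varepsilon)=\begin{cases}1&\text{for type 0,}\\ \Theta\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big)&\text{for type 1,}\\ \Theta(1/\varepsilon)&\text{for type 2.}\end{cases}$$

Type 0 is immediate, since there is only one strategy. From now on we assume that there is a choice state. Propositions 1 and 2 settle type 2, and Propositions 3 and 4 settle type 1.

### 3.1 FORGETFUL PROGRAMS

We describe exploration phases as *programs*. A program has finitely many lines, one of them initial, and no other storage. Each line holds one instruction.

- $\mathrm{toss}(\beta)$ continues at one of two lines, the first with rational probability $\beta$.
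- $\mathrm{step}(z)$ draws a fresh transition from the pair $z$ and continues at a line determined by the successor.
- $\mathrm{read}(z)$ draws a fresh transition from $z$ and continues at a line determined by the reward.
- $\mathrm{output}(\pi)$ halts with a unichain policy $\pi$.

A program is *bounded* if its expected number of executed instructions has a finite bound common to all instances.

**Lemma 2.** *For every bounded program with $k$ lines and every $\eta>0$, there is a machine with at most $2k+|Z|$ elements and the following property. In every instance, it almost surely plays all pairs infinitely often and attains*
$$\mathbf{Val}-\mathbf{MP}\le\eta+\frac{\sum_\pi w_\pi h_\pi\Delta_\pi}{\sum_\pi w_\pi h_\pi}.\tag{1}$$
*Here $w_\pi$ is the probability that the program outputs $\pi$, and the numbers $h_\pi\in[1,H]$ depend on the instance.*

*Proof.* Prefix the program with $|Z|$ lines that read every pair and ignore the result. The machine stores the current line and works in episodes.

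- **Explore:** It navigates to the state where the instruction takes place, keeping its memory fixed, and executes the instruction. A toss is a random choice between two actions at a fixed choice state. The successor of a step is visible only at the next move. So each step line gets one extra element, which behaves like the line selected by the current state.
- **Exploit:** The recurrent class of an output $\pi$ contains a choice state $s_\pi$. Otherwise it would be closed under all actions, hence equal to $Q$, and $Q$ has a choice state. The machine follows $\pi$, except that at $s_\pi$ it plays another action with probability $\delta$.
- **Forget:** After playing that other action, it returns to the first line.

The episodes between executions of the first line are independent and identically distributed. Given the output $\pi$, an episode contains on average $G=(1-\delta)/\delta$ excursions from $s_\pi$ under $\pi$. Each excursion has expected length $h_\pi\in[1,H]$ and expected reward $h_\pi g_\pi$.

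The rest of the episode has expected length at most some $C$ that depends neither on $\delta$ nor on the instance. This holds because the program is bounded and each navigation takes expected time at most $H$.

By the strong law of large numbers, $\mathbf{MP}$ is almost surely the expected reward of an episode divided by its expected length. This gives (1) with $C/G$ in place of $\eta$. Choose $\delta$ small enough. □

For an integer $K$, we round rewards by $\rho(r)=\min(\lfloor Kr\rfloor,K-1)$. Thus $0\le r-\rho(r)/K\le1/K$.

### 3.2 AN UPPER BOUND FOR ALL TOPOLOGIES

**Proposition 1.** *$\mathrm{Mem}(\varepsilon)=O\big(Nn^2\log(|A|/\mathbf p_{\min})/\varepsilon\big)$, with an absolute constant.*

The program outputs $\pi$ with probability roughly proportional to $e^{Kg_\pi}$. Each binary digit of the reward gets its own counter, whose length is proportional to the weight of the digit. This avoids an extra factor $\log(1/\varepsilon)$.

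*Proof.* Let $\Pi$ contain one unichain policy for each simple EC. Let $K=2^L$, and write $\rho(r)=\sum_{j<L}2^jb_j(r)$ in binary.

*Sampling a digit.* The procedure $\mathrm{Test}(\pi,j)$ keeps a simulated state $q$, initially $s_\pi$. With probability $\beta=1/(HK)$, it reads $(q,\pi(q))$ and returns the digit $b_j$ of the reward. Otherwise it replaces $q$ by the result of $\mathrm{step}(q,\pi(q))$ and repeats. It has $O(n)$ lines. Let $F_{\pi,j}$ be the probability that it returns 1.

Let $P_\pi$ be the chain of $\pi$, with stationary distribution $\mu$. Let $f(q)$ be the probability that reading $(q,\pi(q))$ gives digit 1. The distribution $\nu$ of the final simulated state satisfies
$$\nu=\beta\mathbf 1_{s_\pi}+(1-\beta)\nu P_\pi .$$
Let $v(q)$ be the expected sum of $f-\mu f$ collected from $q$ before hitting $s_\pi$. Then $v(s_\pi)=0$, $|v|\le H$ and $f-\mu f=v-P_\pi v$. Therefore
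$$|F_{\pi,j}-\mu f|=|\nu v-\nu P_\pi v|=\beta|\nu P_\pi v|\le1/K .$$
Summing over the digits and including the rounding error gives
$$\Big|\sum_{j<L}2^jF_{\pi,j}-Kg_\pi\Big|\le2.\tag{2}$$

*Selecting a policy.* A round first picks $\pi\in\Pi$ uniformly. For each $j<L$ in turn, it draws $J\in\{0,\dots,2^{j+1}\}$ with probability proportional to $2^{jJ}/J!$ and runs $\mathrm{Test}(\pi,j)$ exactly $J$ times. If a test returns 0, a new round starts. If none does, the program outputs $\pi$.

A draw from $k$ values takes at most $k$ toss lines, so there are $O(nNK)$ lines in total. All $J$ vanish with probability at least $e^{-K}$, so the program is bounded.

Put $E_j(x)=\sum_{i\le2^{j+1}}x^i/i!$. Then $w_\pi$ is proportional to $\prod_jE_j(2^jF_{\pi,j})$. By Cantelli's inequality, a Poisson variable with mean $x\le2^j$ exceeds $2^{j+1}$ with probability at most $1/(1+2^j)$. For such $x$ we thus have
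$$e^{x-2^{-j}}\le E_j(x)\le e^x .$$
With (2), it follows that $w_\pi$ is proportional to $c_\pi e^{Kg_\pi}$ for some $c_\pi\in[e^{-4},e^2]$.

Let $p_\pi$ be the distribution proportional to $w_\pi h_\pi$. Comparison with an optimal policy gives $p_\pi\le e^6He^{-K\Delta_\pi}$. Take logarithms and average under $p$. Since the entropy of $p$ is at most $\ln N$,
$$\sum_\pi p_\pi\Delta_\pi\le\frac{6+\ln(NH)}K .$$
Apply Lemma 2 with $\eta=\varepsilon/2$ and the least power of two $K\ge2(6+\ln(NH))/\varepsilon$. The claimed size follows from $N\le(|A|+1)^n$ and $|Z|\le nN$. □

### 3.3 NON-RIGID TOPOLOGIES

Let $P_0$ be uniform on the successors of every pair.

**Lemma 3.** *If $\mathcal T$ is not rigid, then under $P_0$ some branching pair has different frequencies under two unichain policies.*

*Proof.* Suppose not. Every pair is recurrent under some unichain policy, so every branching pair is recurrent under all of them. At least one branching pair exists, since $\mathcal T$ is not rigid.

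It follows that a state with a branching action, which we call a branching state, has no second action. It also follows that no cycle consists of quiet pairs. Either would give a unichain policy under which some branching pair is not recurrent.

By this acyclicity, there is a non-branching state $s$ with $|\mathrm{Next}(s)|\ge2$ whose successors all have singleton $\mathrm{Next}$ sets. Two actions $a,a'$ of $s$ then lead to different singletons. Let $\pi$ and $\pi'$ play $a$ and $a'$ at $s$, and navigate to $s$ in the same way elsewhere. Both are unichain, with $s$ recurrent.

Cut a run into segments at its visits to branching states. By assumption, each branching state $b$ has the same frequency $y(b)$ under both policies. So segments that start by moving from $b$ to $q$ have frequency $y(b)P_0(q\mid b)$ under both.

A segment visits $s$ at most once, and whether it does is decided by its first transition, identically for $\pi$ and $\pi'$. Hence the segments through $s$ have the same total frequency $\varphi>0$ under both policies, and all other segments coincide.

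If the segments through $s$ end in different branching states under $\pi$ and $\pi'$, the frequencies of those states differ by $\varphi$, a contradiction. Otherwise their lengths differ by a fixed $k\ne0$. Then the sums of frequency times length over all segments differ by $\varphi k$. This is impossible, because both sums equal 1. □

**Proposition 2.** *If $\mathcal T$ is not rigid, then $\mathrm{Mem}(\varepsilon)=\Omega(1/\varepsilon)$.*

*Proof.* By Lemma 3, there are a branching pair $z$ and unichain policies $\pi,\pi'$ such that, under $P_0$, the frequency of $z$ under $\pi$ exceeds that under $\pi'$ by some $\gamma>0$.

Let $z$ have $d$ successors, among them $q^+\ne q^-$. Give the transition from $z$ to $q^+$ reward 1, the one to $q^-$ reward 0, and all other transitions reward $1/2$. Obtain $P_t$ from $P_0$ by setting $P_t(q^\pm\mid z)=(1\pm t)/d$. This is an instance whenever $|t|\le1-n\mathbf p_{\min}$. Playing $z$ with frequency $x$ yields mean payoff $1/2+tx/d$.

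Take an $\varepsilon$-optimal machine with $m$ elements. The graph of its chain on $Q\times M$ does not depend on $t$. Fix a reachable recurrent class, and let $x(t)$ be the frequency of $z$ in it. The class is entered with positive probability, so its mean payoff is $\varepsilon$-optimal for every $t$.

Let $x_\pi(t)$ and $x_{\pi'}(t)$ be the frequencies under the two policies. For $t>0$,
$$\varepsilon\ge\frac td\big(x_\pi(t)-x(t)\big),\qquad \varepsilon\ge\frac td\big(x(-t)-x_{\pi'}(-t)\big).$$
By Lemma 1, each of the four frequencies is within $2nmt$ of its value at 0. Adding the inequalities gives
$$2\varepsilon\ge\frac td(\gamma-8nmt).$$
Put $\tau=\min(\gamma/(16n),\,1-n\mathbf p_{\min})$ and $t=\tau/m$. Then $\varepsilon\ge\tau\gamma/(4dm)$. □

### 3.4 RIGID TOPOLOGIES

**Proposition 3.** *If $\mathcal T$ has a choice state, every $\varepsilon$-optimal machine with $m$ elements satisfies $m^m\ge1/(4H\varepsilon)$.*

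*Proof.* Let $z=(s,a)$, where $s$ is a choice state. Among the $m^m+1$ rewards $i/m^m$ in $[0,1]$, two induce the same map $f_u(\cdot,s,a,r):M\to M$. Write them as $y\pm\xi$, so that $\xi\ge1/(2m^m)$.

Consider the two instances with probabilities $P_0$, reward $y\pm\xi$ on all transitions of $z$, and reward $y$ elsewhere. They induce the same chain on $Q\times M$. Let $x$ be the frequency of $z$ in a reachable recurrent class.

Some policy plays $z$ with frequency at least $1/H$, and some policy never plays it. The two instances therefore give $\varepsilon\ge\xi(1/H-x)$ and $\varepsilon\ge\xi x$. Add these inequalities. □

This is the lower bound for type 1. For the upper bound, we first eliminate the probabilities.

**Lemma 4.** *Let $\mathcal T$ be rigid. There is a set $\Pi$ of unichain policies, and for each $\pi\in\Pi$ an integer linear form $f_\pi$ in the rewards of the quiet pairs, such that in every instance each maximizer of $f_\pi$ is optimal.*

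*Proof.* If $\mathcal T$ is deterministic, take one unichain policy per simple cycle. Let $f_\pi$ be $n!$ times the mean reward of its cycle.

Otherwise let $\Pi$ contain all policies. By rigidity, all policies can be coupled so that they take the same branching transitions at the same times. The graph this induces on the branching states is strongly connected, so every policy is unichain.

Let $f_\pi$ be the sum, over all states $q$, of the reward that $\pi$ collects from $q$ until it reaches a branching state. The quiet transitions form an acyclic graph. By backward induction, one policy maximizes all summands simultaneously, so every maximizer of $f_\pi$ does. Under the coupling, such a policy earns at least as much as any other between consecutive branching transitions. □

It remains to compare linear forms in numbers with $\ell\log\ell$ bits using $O(\ell)$ lines. We write the numbers with $\ell$ digits in base $\ell$. Storing a digit together with its position would take $\ell^2$ lines. The next lemma lets a single register hold both, one after the other.

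**Lemma 5.** *For all $d_0,\dots,d_{\ell-1}\in[\ell]$, there are injective maps $\alpha^+,\alpha^-:[\ell]\to[3\ell]$ with $d_i=\alpha^+(i)-\alpha^-(i)$ for all $i$.*

*Proof.* For $i=0,1,\dots$, choose $\alpha^-(i)\in[2\ell]$ different from $\alpha^-(j)$ and from $\alpha^+(j)-d_i$ for all $j<i$. At most $2\ell-2$ values are excluded. Put $\alpha^+(i)=\alpha^-(i)+d_i$. □

**Proposition 4.** *If $\mathcal T$ is rigid, then $\mathrm{Mem}(2\ell^{-\ell})=O(\ell)$ for integers $\ell\ge2$.*

*Proof.* Let $K=\ell^\ell$. For every integer in $[K]$, fix injections as in Lemma 5 for its base-$\ell$ digits. For a quiet pair $z$, let $\rho_z$ be its rounded reward, with digits $d_{z,i}$ and injections $\alpha_z^\pm$.

Replacing the quiet rewards by $\rho_z/K$ lowers each gain by at most $1/K$. By Lemma 4, a maximizer of $f_\pi(\rho)$ therefore has $\Delta_\pi\le1/K$. The program finds one by comparing each policy with the best one so far.

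A line of the program consists of a *register* with values in $[3\ell]$ and a *control* whose range does not depend on $\ell$.

*Comparisons.* We must decide whether $\sum_zc_z\rho_z\ge0$, for integers $c_z$ known to the control. Put $c=\sum_z|c_z|$ and define carries by
$$\kappa_0=0,\qquad\kappa_{i+1}=\Big\lfloor\frac{\kappa_i+\sum_zc_zd_{z,i}}\ell\Big\rfloor .$$
By induction, $|\kappa_i|\le c$ and $\kappa_i=\lfloor\ell^{-i}\sum_zc_z(\rho_z\bmod\ell^i)\rfloor$. So the answer is yes exactly when $\kappa_\ell\ge0$.

Keep $i$ in the register and $\kappa_i$ in the control. The next carry is the largest $t\in\{-c,\dots,c\}$ for which
$$D=\kappa_i-t\ell+\sum_zc_z\big(\alpha_z^+(i)-\alpha_z^-(i)\big)\ge0 .$$
It thus suffices to test the sign of $D$ without losing $i$. If errors make all $2c+1$ tests fail, the program takes $-c$ as the carry.

*Tossing a coin indexed by a reward.* Fix a rational $\theta\in(0,1)$, and let $\alpha$ be one of the maps $\alpha_z^\pm$. Three instructions toss a coin with success probability $\theta^{\alpha(i)}$.

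1. Read $z$, and replace the register value $i$ by $j=\alpha(i)$.
2. Execute $\mathrm{toss}(\theta^j)$, and store the outcome in the control.
3. Read $z$ again, and replace $j$ by $\alpha^{-1}(j)=i$.

Since $z$ is quiet, both reads see the same reward. This reward determines $\alpha$, so both replacements are legal instructions.

*Testing the sign.* Separate positive and negative terms to write $2D+1=e^+-e^-$. Each of $e^+$ and $e^-$ is a nonnegative integer known to the control plus $2c$ terms of the form $\alpha_z^\pm(i)$, with repetitions. A conjunction of $2c+1$ tosses therefore gives a coin with success probability $\theta^{e^+}$, and likewise for $\theta^{e^-}$.

Choose one of these two coins uniformly, toss it, and repeat until a toss succeeds. Answer "$D\ge0$" if the successful coin is the one for $e^-$. This happens with probability
$$\frac{\theta^{e^-}}{\theta^{e^-}+\theta^{e^+}}=\frac1{1+\theta^{2D+1}} .$$
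Since $D$ is an integer, the answer is wrong with probability at most $\theta$.

*Size and accuracy.* The control holds two policies, the old carry, the candidate new carry, $t$, the chosen coin, the index of the current term, and a constant number of flags. Hence there are $O(\ell)$ lines. The exponents $e^\pm$ are bounded independently of the instance, so the program is bounded.

It runs at most $|\Pi|\ell(2c+1)$ tests, where $c$ is now the maximum over all comparisons. The right-hand side of (1) is therefore at most
$$\eta+1/K+H|\Pi|\ell(2c+1)\theta .$$
Small enough $\eta$ and $\theta$ make this at most $2/K$, without changing the number of lines. □

The least $\ell$ with $\ell^\ell\ge2/\varepsilon$ is $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. This completes the proof of Theorem 1.

## 4 RANDOMIZATION AND SYSTEM SIZE

### 4.1 THE ROLE OF RANDOMIZATION

**Theorem 2.** *Fix a strongly connected deterministic topology with a choice state. The least number of elements of a deterministic $\varepsilon$-optimal machine is $\Theta(\log(1/\varepsilon))$.*

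*Proof.* For the upper bound, run the comparisons of Proposition 4 in base 2 with $\lceil\log_2(1/\varepsilon)\rceil$ digits. Binary digits can be read directly into the control, so no toss is needed and no error occurs. Then follow the selected policy forever.

For the lower bound, give one pair $z$ at a choice state reward $x$, and all other pairs reward $y$. A deterministic machine with $m$ elements induces a map $F_{x,y}$ on $Q\times M$. Let $X$ be the set of configurations in which it plays $z$. On $X$ the map depends only on $x$, and outside $X$ only on $y$.

The run ends in a cycle $U$, where $z$ has frequency $|U\cap X|/|U|$. Some policy plays $z$ with frequency at least $1/n$, and some policy avoids it. If $|x-y|\ge3n\varepsilon$, then $\varepsilon$-optimality forces this frequency to be at least $2/(3n)$ when $x>y$, and at most $1/(3n)$ when $x<y$.

Put $k=\lfloor1/(6n\varepsilon)\rfloor$. For $1\le i\le k$, let $x_i=i/k$ and $y_i=x_i-1/(2k)$. Assign to $i$ three sets from the run of $F_{x_i,y_i}$: the set $W$ of visited configurations, the cycle $U$, and the image $U'$ of $U\cap X$. Since $U'\subseteq U\subseteq W$, some set $I$ of at least $k/4^{nm}$ indices shares one triple.

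For $i,j\in I$, the map $F_{x_i,y_j}$ sends $W$ into $W$. It also permutes $U$, because it sends $U\cap X$ onto $U'$ and $U\setminus X$ onto $U\setminus U'$.

Fix $v\in U$. Let $B_{ij}$ be the adjacency matrix of this map restricted to $W\setminus\{v\}$, and put $D_{ij}=\det(\mathrm{Id}-B_{ij})$. If all of $W$ reaches $v$, then $B_{ij}$ is nilpotent and $D_{ij}=1$. Otherwise some cycle avoids $v$, and $D_{ij}=0$. In particular, $D_{ii}=1$.

If $D_{ij}=1$, then $U$ is a single cycle and the run ends in it. The frequency of $z$ is then at least $2/(3n)$, which forces $x_i>y_j$, that is, $i\ge j$. So $(D_{ij})$ is triangular and has rank $|I|$.

On the other hand, Laplace expansion along the rows in $X$ writes $D_{ij}$ as a sum of at most $2^{nm}$ products of a function of $i$ and a function of $j$. Hence $|I|\le2^{nm}$, and so $k\le8^{nm}$. □

Allowing more randomization also changes the middle rate, but rigidity remains the dividing line.

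**Corollary 1.** *In the setting of Theorem 1, allow $f_u$ to return a distribution over $M$. Then a number of elements independent of $\varepsilon$ suffices if $\mathcal T$ is rigid. Otherwise the least number is $\Theta(1/\varepsilon)$.*

*Proof.* A single read can now toss a coin with success probability $\theta^{\rho_z}$. The sign test of Proposition 4 therefore applies directly to $D=\sum_zc_z\rho_z$, with no register. The proofs of Propositions 1 and 2 are unchanged. □

### 4.2 COUNTING END COMPONENTS

The factor $N$ in Proposition 1 can be exponential in $n$. We show that it is needed for every topology in two natural classes.

Call $\mathcal T$ *resettable* if there is a state $s_0$ such that every cycle contains a pair with successor $s_0$. Examples are episodic systems, and systems in which every action can fail and cause a restart.

**Theorem 3.** *Let $\mathcal T$ be strongly connected, with a choice state, and either deterministic or resettable. If $\mathbf p_{\min}\le1/n^2$ and $\varepsilon\le1/(6n^5)$, then*
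$$N/n\le\mathrm{Mem}(\varepsilon)\le N\cdot O\big(n^2\log(|A|/\mathbf p_{\min})/\varepsilon\big).$$

*Proof.* The upper bound is Proposition 1. For the lower bound, we build one instance for each simple EC $C$. Pairs of $C$ have reward 1. All other pairs, called *mistakes*, have reward 0. The value is 1. Given an $\varepsilon$-optimal machine, fix a reachable recurrent class in this instance. In it, mistakes have frequency at most $\varepsilon$.

*Resettable case.* Every simple EC contains $s_0$, which we take as the root of $C$. Construct the breadth-first tree of $C$ from the root, using a fixed order on $Q$.

A pair of $C$ moves to a uniform successor with probability $1/n$. Otherwise it moves to a child in the tree, chosen in proportion to subtree size. At leaves and outside $C$, the successor is always uniform. All nonzero probabilities are at least $1/n^2$.

Along any tree path from the root, the subtree sizes telescope. The product of the transition probabilities is therefore at least $(1-1/n)^{n-1}/n\ge1/(en)$. Moreover, any $n$ consecutive steps contain a cycle, and so reach $s_0$ with probability at least $1/n^2$. The root thus has frequency at least $1/n^3$.

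*Deterministic case.* Take as root a state of frequency at least $1/n$. It belongs to $C$ because $\varepsilon<1/n$. The tree is the path around the cycle $C$, and both bounds hold again.

*Separating the components.* For a memory element $u$, let $e_C(u)$ be the probability of a mistake within $n$ steps, starting at the root with memory $u$. In the stationary chain, a mistake occurs within $n$ steps with probability at most $n\varepsilon$. Hence some $u_C$ has $e_C(u_C)\le n^4\varepsilon\le1/(6n)$.

Suppose that $C\ne C'$ have the same root and $u_C=u_{C'}$. Their breadth-first searches agree up to the first state $s$ at which their actions differ. The tree path to $s$ and its rewards are therefore common to both instances, and so is the memory along it.

At the end of this path, the machine plays one of the two required actions, say that of $C$, with probability at most $1/2$. The product of the probabilities of the required actions along the path, including at $s$, is thus at most $1/2$. Summing over the position of the first mistake gives
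$$e_C(u_C)\ge\frac1{2en}>\frac1{6n},$$
a contradiction. So the root and $u_C$ determine $C$, and $N\le n|M|$. □

## 5 LEARNING IN MODAL MDPS

We recall the notions of Křetínský et al. (2020). A *modal MDP* specifies the available actions, *must* transitions $\underline T$ and *may* transitions $\overline T\supseteq\underline T$. The true topology is an unknown *realization* $T$ with $\underline T\subseteq T\subseteq\overline T$.

A *possible EC* (PEC) is a set $S$ of states with actions such that:

- all must-successors of these actions lie in $S$,
- each of these actions has a may-successor in $S$, and
- their may transitions within $S$ make $S$ strongly connected.

We call these may transitions within $S$ the *full topology* of the PEC. A PEC is *closed* if it contains all available actions of its states.

A *safe EC* for $s_0$ is a PEC containing $s_0$ that no may transition of its actions leaves, and in which every state has a path to $s_0$ in every realization. The maximal one is the MSEC. There are two optimality measures.

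1. **End-component measure.** Almost surely, $\mathbf{MP}$ is at least the value of the MEC in which the run stays, minus $\varepsilon$. We require this from every initial state, so that a machine cannot meet it simply by avoiding the difficult components.
2. **Safe measure.** The machine starts in $s_0$ and uses only actions of its MSEC. Almost surely, $\mathbf{MP}$ is at least the optimum over such strategies, minus $\varepsilon$. By Lemma 1 of Křetínský et al. (2020), these are exactly the strategies that stay in the MEC of $s_0$ in every realization.

**Lemma 6.** *Let $\mathcal T$ and $\mathcal T'$ be strongly connected, with $Q\subseteq Q'$, $T\subseteq T'$, and the same available actions on $Q$. Then the type of $\mathcal T$ is at most that of $\mathcal T'$.*

*Proof.* A choice state of $\mathcal T$ is one of $\mathcal T'$. If $\mathcal T'$ is deterministic, so is $\mathcal T$.

Suppose $\mathcal T'$ is rigid and has a branching pair. On every path of $\mathcal T$ from $q$, the first pair that branches in $\mathcal T'$, and its time, are determined by $q$. If that pair is quiet in $\mathcal T$, its successor is determined as well, and we repeat the argument. So the first pair that branches in $\mathcal T$, if any, and its time are determined by $q$. □

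**Theorem 4.** *Fix a modal MDP and $\mathbf p_{\min}<1/|Q|$. The least number of memory elements has the order given in Theorem 1 for the following type:*

1. *for the end-component measure from every initial state, the highest type of the full topology of a closed PEC;*
2. *for the safe measure, provided $s_0$ has an action in its MSEC, the type of the full topology of the MSEC.*

*Both types are computable in polynomial time.*

*Proof. Lower bound in 1.* The full topology of a closed PEC is a bottom strongly connected component of some realization. Start there and apply Theorem 1.

*Upper bound in 1.* Every bottom component of a realization is a MEC and a closed PEC. By Lemma 6, its type is at most the stated one. If that type is 0, uniformly random play ends in a bottom component without choices and is optimal.

Otherwise the machine records the set $O$ of transitions seen so far. It also stores the last pair played, so that it can update $O$ on seeing the successor. Call $S$ an *arena* if every pair of $S$ has a successor in $O$, and $S$ is closed and strongly connected under $O$. Outside arenas, the machine plays uniformly at random. Inside an arena $S$, it runs the machine of Theorem 1 for the topology $O|_S$. Whenever $O$ grows, it abandons that machine and decides afresh.

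An arena of higher type than the stated one cannot be a true bottom component with all transitions seen. The machine treats it as a non-arena. Thus the construction multiplies the number of elements only by a factor independent of $\varepsilon$.

The set $O$ eventually stops growing. Uniform play almost surely does not last forever, since it would reach a bottom component and see all its transitions.

Next, suppose the machine runs in an arena that has an unseen outgoing transition. Conditioning $P$ on $O$ gives an instance of $O|_S$, in which every pair is almost surely played infinitely often. This follows from Lemma 2, or directly if the arena has no choice state. So from every reachable configuration, some path of positive probability takes an unseen transition. There are finitely many configurations, so this almost surely happens.

Hence the machine for a true bottom component is almost surely started at some point. It is never interrupted, and its guarantee applies.

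*Part 2.* Delete everything outside the MSEC. What remains is itself a closed PEC, and it has the highest type by Lemma 6. In every realization, the states reachable from $s_0$ form a bottom component, whose value is the safe optimum. So part 1 gives the upper bound. The realization $\overline T$ and Theorem 1 give the lower bound.

*Computation.* The MSEC is computable in polynomial time (Křetínský et al., 2020, Theorem 3).

For closed PECs, repeatedly compute the strongly connected components of $\overline T$ on the remaining states. Delete each state that has an action with a must-successor outside its component or with no may-successor inside it. No state of a closed PEC is ever deleted, and the final components are closed PECs. By Lemma 6, it suffices to find their types.

To test rigidity when a branching pair exists, label each $q$ with one element of $\mathrm{Next}(q)$ by backward search. The topology is rigid exactly when all branching states have a single action and every quiet transition leads from a label $(k+1,z)$ to the label $(k,z)$. □

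**Example.** Take a known, strongly connected deterministic system with a choice state. It needs $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ memory elements. Add one further may transition to an action of that state. Under either measure, the requirement becomes $\Theta(1/\varepsilon)$.

## 6 CONCLUSION

Under the stated assumptions, near-optimal learning has exactly three memory rates. The expensive one occurs precisely when the controller can influence the time or place of the next random transition.

Our machines save memory at the expense of time: they use very small probabilities and long exploration phases. We have not determined the rates under a bound on convergence time, nor for deterministic machines on topologies with branching. It is also open whether the number of simple end components governs the memory beyond the two classes of Theorem 3.

## References

Berg, T., Ordentlich, O., and Shayevitz, O. (2023). Statistical inference with limited memory: A survey. arXiv:2312.15225.

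Bodlaender, H. L., Cygan, M., Kratsch, S., and Nederlof, J. (2015). Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Inf. Comput.*, 243:86–111.

Brody, J., Chen, S., Papakonstantinou, P. A., Song, H., and Sun, X. (2013). Space-bounded communication complexity. In *ITCS*.

Cover, T. M. and Hellman, M. E. (1970). The two-armed-bandit problem with time-invariant finite memory. *IEEE Trans. Inf. Theory*, 16(2):185–195.

Dughmi, S., Hartline, J. D., Kleinberg, R., and Niazadeh, R. (2017). Bernoulli factories and black-box reductions in mechanism design. In *STOC*.

Freivalds, R. (1981). Probabilistic two-way machines. In *MFCS*.

Hall, M. (1952). A combinatorial problem on abelian groups. *Proc. Amer. Math. Soc.*, 3:584–587.

Hellman, M. E. and Cover, T. M. (1970). Learning with finite memory. *Ann. Math. Statist.*, 41(3):765–782.

Křetínský, J., Michel, F., Michel, L., and Pérez, G. A. (2020). Finite-memory near-optimal learning for Markov decision processes with long-run average reward. In *UAI*, PMLR 124.

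Křetínský, J., Pérez, G. A., and Raskin, J.-F. (2018). Learning-based mean-payoff optimization in an unknown MDP under omega-regular constraints. In *CONCUR*, pages 8:1–8:18.

Lee, J., Ryu, E. K., and Aggarwal, V. (2026). Learning policy from a single trajectory in average-reward Markov decision process. arXiv:2606.16729.

Leighton, F. T. and Rivest, R. L. (1986). Estimating a probability using finite memory. *IEEE Trans. Inf. Theory*, 32(6):733–742.

O'Cinneide, C. A. (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 65:109–120.

Puterman, M. L. (2005). *Markov Decision Processes*. Wiley-Interscience.
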